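# Root-$N$ Rates Are Impossible for Overparameterized Offline Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many offline trajectories are needed to find a stationary policy in a class with $d$ parameters. Guarantees of order $N^{-1/2}$ for policy gradient methods in confounded partially observable Markov decision processes (POMDPs) carry a polynomial factor in $d$, which is large for history-dependent policies. We show that such a factor is unavoidable. Up to logarithms, every estimator, with unlimited computation and unlimited reuse of its $N$ trajectories, has worst-case gradient norm at least $N^{-1/2}\min\{(d/N)^{1/8},N^{1/6}\}$. Hence the root-$N$ rate fails as soon as $d\ge N^{1+\eta}$ for some $\eta>0$, and the $N^{-1/3}$ rate of variance-reduced methods is optimal once $d\ge N^{7/3}$. The same bound holds for general smooth non-convex stochastic optimization. We also give an upper bound of order $N^{-1/2}\min\{d\log N,N\}^{1/6}$ when weight bridge functions are known.

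## 1 Introduction

An offline policy gradient method uses one dataset at every iteration, so its iterates depend on the data that evaluate them. Hong, Qi and Xu (2023) handle this dependence in confounded POMDPs by estimating the gradient uniformly over the policy class. Their analysis yields a policy whose gradient has norm of order $d/\sqrt N$, and they convert this into a suboptimality bound. They note that $d$ grows with the horizon for history-dependent policies, and they ask about minimax optimality and more efficient algorithms.

The dependence on $d$ matters because a tabular history-dependent class has exponentially many parameters in the horizon $T$. A bound of order $\operatorname{polylog}(d)/\sqrt N$ would replace this exponential factor by a polynomial one. Such a bound is plausible. The gradient at a fixed policy can be estimated at the root-$N$ rate in any dimension. For convex problems, stationary points can also be found at this rate, up to logarithms (Foster et al., 2019).

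There are three challenges in ruling it out. First, an offline learner sees each sampled objective at every parameter value, so arguments that hide information from gradient queries do not apply. Second, the classical attacks on data reuse need an adversary who holds a secret, whereas a policy class is public. Third, the objective must be smooth, must have no easily found stationary point, and must fit in a dimension close to the sample size.

**Main contribution:** With the horizon and the coverage fixed, we show that the minimax gradient norm $\mathfrak R$ satisfies, up to logarithms and for $d\ge N\operatorname{polylog}N$,

$$
\mathfrak R\ \gtrsim\ \frac{1}{\sqrt N}\min\Big\{\Big(\frac dN\Big)^{1/8},\,N^{1/6}\Big\}.
$$

For every $d$, we also show $\mathfrak R\lesssim N^{-1/2}\min\{d\log N,N\}^{1/6}$. The lower bound is the main result. It uses a fingerprinting code whose tracing key is spread, in very noisy copies, over the population. We then turn the resulting sequence of queries into a single smooth objective, with only a logarithmic increase in dimension. To our knowledge, no lower bound polynomially larger than $N^{-1/2}$ was known for unrestricted estimators and smooth losses in polynomial dimension.

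## 2 Related work

**Policy gradient and confounded POMDPs.** Bridge functions for confounded POMDPs were developed by Bennett and Kallus (2021) and Shi et al. (2022), and extended to gradients by Hong et al. (2023). Variance reduction (Fang et al., 2018) gives $\varepsilon$-stationary policies from $O(\varepsilon^{-3})$ trajectories (Shen et al., 2019). Paczolay et al. (2026) prove a matching bound in a black-box model and ask for constructions that satisfy concrete reward and score assumptions. Cesani et al. (2026) prove an $\varepsilon^{-2}$ lower bound under gradient domination. We work with stationarity because it needs no Fisher non-degeneracy, an assumption that can make every policy satisfy the resulting global guarantee (arXiv:2612.38297).

**Non-convex stochastic optimization.** Arjevani et al. (2023) prove an $\varepsilon^{-3}$ lower bound on the number of gradient queries. Chen et al. (2026) allow samples to be revisited, but also count oracle calls. We count only samples, as in the global oracle model of Foster et al. (2019). Our upper bound combines SPIDER with conditional gradient steps (Yurtsever et al., 2019) and the warm-start idea of Lowy et al. (2024).

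**Adaptive data analysis.** Tracing the sampled individuals and removing them from later queries is the idea of Hardt and Ullman (2014) and Steinke and Ullman (2015). Our correlation identity is a Gaussian form of the fingerprinting lemma (Dwork et al., 2015). Livni (2022) uses parallel copies of such attacks to bound the cost of answering adaptive gradient queries, and we use a similar direct sum. In these works the adversary knows the population. Elder (2016) and Nissim et al. (2023) remove that advantage, and obtain attacks on restricted or computationally bounded mechanisms. Our queries are public and our learner is unrestricted.

## 3 Preliminaries and notations

We use the model of Hong et al. (2023). At each step $t\le T$, a hidden state $S_t$ emits an observation $O_t$, an action $A_t$ is taken, and a reward $R_t\in[-1,1]$ is received. The history is $H_t=(O_1,A_1,\dots,O_t,A_t)$, and $O_0$ is a baseline covariate. The data are $N$ independent trajectories from a behavior policy $\pi^b_t(\cdot\mid S_t)$. A target policy $\pi_\theta(\cdot\mid O_t,H_{t-1})$ has value $\mathcal V(\theta)$.

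**Assumption 1 (Policy class).** The set $\Theta\subseteq\mathbb R^d$ is closed and convex and contains $0$. On $\Theta$, we have $\|\nabla\log\pi_\theta\|\le1$ and $\|\nabla^2\log\pi_\theta\|\le1$.

**Assumption 2 (Known weight bridges).** The learner is given functions $w_t(O_0,H_{t-1},A_t)$ such that the weights $\rho_t(\theta)=w_t\prod_{j\le t}\pi_\theta(A_j\mid O_j,H_{j-1})$ satisfy

$$
\mathcal V(\theta)=\mathbb E\sum_{t\le T}\rho_t(\theta)R_t,\qquad \mathbb E\rho_t(\theta)^2\le\kappa\qquad(\theta\in\Theta,\ t\le T).
$$

Without confounding, $w_t$ is a product of inverse propensities. With confounding, it is a weight bridge in the sense of Shi et al. (2022). Revealing $w_t$ only strengthens a lower bound.

We measure stationarity by

$$
\operatorname{Stat}(\theta)=\max\{\langle\nabla\mathcal V(\theta),u\rangle:\ \theta+u\in\Theta,\ \|u\|\le1\}.
$$

In our hard instances, this equals $\|\nabla\mathcal V(\theta)\|$ throughout $\Theta$.

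In the general stochastic optimization problem, a function $f(\theta;z)$ is known. The learner receives $n$ independent draws from an unknown distribution $P$ and seeks a stationary point of $F_P(\theta)=\mathbb E_Pf(\theta;z)$.

**Notations.** Norms are Euclidean or operator norms, and $[M]=\{1,\dots,M\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_T$ may also depend on $T$. We fix $\gamma=10^{-4}$ and a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Estimators may be randomized.

## 4 Public queries that exhaust a dataset

Each record $z$ has a block label $b(z)\in[B]$, which is uniformly distributed. A query sequence is a known family of maps

$$
q_j(\cdot\,;z):(\mathbb R^D)^{j-1}\to\mathbb R^D,\qquad j\le J.
$$

The argument $h$ lists the earlier answers in block $b(z)$. The correct answer in block $b$ is $\bar q_{j,b}(h)=\mathbb E_P[q_j(h;z)\mid b(z)=b]$. The learner outputs a whole transcript $\alpha=(\alpha_{j,b})$ at once.

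**Proposition 1 (Hard queries).** Let $B\ge C$ and $k\ge\log B$ be integers, and let $J=400k$. There are $D\le Ck^4$, smooth queries with $\|q_j\|\le2$ and first two derivatives bounded by $k^C$, and a random distribution $P$ with the following property. For every learner with $n\le kB/200$ records, with probability at least $0.8$,

$$
\big|\|\bar q_{j,b}(h)\|-1\big|\le\gamma\quad\text{for all }j,b,h, \tag{1}
$$

$$
\frac1{JB}\sum_{j,b}\|\alpha_{j,b}-\bar q_{j,b}(\alpha_{<j,b})\|^2\ge\frac1{250}. \tag{2}
$$

We give the construction here and the proof in Appendix B. Choose $C_1$ large, then $C_2$ large, and put

$$
M=\lceil C_1k\rceil,\qquad D=\lceil C_2k^4\rceil,\qquad \Lambda=600k,\qquad \delta=\frac1{100\sqrt k}.
$$

**Population.** Queries $2e-1$ and $2e$ form epoch $e$. For each block and epoch, draw independent $N(0,I_D/D)$ vectors $\mu_U$ and $g_{U,m}$, for $U\subseteq[M]$ and $m\in[M]\setminus U$. We suppress the block and epoch indices. These vectors determine $P$.

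A record consists of a uniform block, a uniform *type* $m\in[M]$, and the following data for each epoch of its block:

- the *codeword* $(\mu_U+g_{U,m})_{U\not\ni m}$;
- the *noisy keys* $(g_{U,l}+\Lambda\xi_{U,l})_{U\not\ni l}$ for all $l\in[M]$, where the $\xi_{U,l}\sim N(0,I_D/D)$ are drawn afresh for this record.

Thus a record whose type lies in $U$ carries no information about $\mu_U$ on its own.

**Interpolation.** For $\vartheta\in\mathbb R^M$, let

$$
\Phi_U(\vartheta)=\prod_{l\in U}\sin\vartheta_l\prod_{l\notin U}\cos\vartheta_l .
$$

Each family $(x_U)$ defines a field $x(\vartheta)=\sum_U\Phi_U(\vartheta)x_U$, where missing entries count as zero. This gives the fields $\mu$ and $g_l$, the codeword fields $z_m$, and the key fields $\tilde g_l=g_l+\Lambda\xi_l$. Note that $g_l(\vartheta)=0$ when $\vartheta_l=\pi/2$.

A record is *tame* if $\|z_m(\vartheta)\|\le2$ and $\|\tilde g_l(\vartheta)\|\le2\Lambda$ for all $\vartheta$, all $l$ and all epochs. For other records, all queries are zero.

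**Queries.** Let $\operatorname{cl}$ be a smooth radial map with bounded derivatives that is the identity on the ball of radius $2$ and takes values in the ball of radius $3$. For $s\in\mathbb R^M$, let

$$
\nu(s)=\frac{(s,\delta,0,\dots,0)}{\sqrt{\|s\|^2+\delta^2}}\in\mathbb R^D .
$$

Given the earlier answers in the block, define counters and angles by

$$
c_{e,l}=\sum_{e'<e}\operatorname{cl}(\alpha_{2e'})_l^2,\qquad \vartheta_{e,l}=\frac\pi2\chi(c_{e,l}),\qquad l\in[M].
$$

For a tame record of type $m$, set

$$
q_{2e-1}=z_m(\vartheta_e),\qquad q_{2e}=\nu\Big(\big(\langle\operatorname{cl}(\alpha_{2e-1}),\tilde g_l(\vartheta_e)\rangle\big)_{l\le M}\Big).
$$

An accurate answer to the first query must correlate with the vectors $g_l$ of the sampled types. An accurate answer to the second then names those types and raises their counters, which removes them from later epochs.

A fresh noisy key evaluates these correlations accurately because $D$ is large. The learner's own keys are too noisy to help it cancel them. Moreover, the fields are indexed by only $M\ll D$ angles, so the learner cannot steer to an atypical query.

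## 5 From queries to a smooth objective

**Proposition 2 (Embedding).** Take the queries of Proposition 1 with $J/\sqrt B\le\gamma/100$. There are a dimension $d_0\le CBk^5\log^2B$, functions $f(\cdot\,;z)\in C^2(\mathbb R^{d_0})$, a closed convex set $\Theta\ni0$, and a continuous map $\theta\mapsto\alpha(\theta)$ to transcripts. None depends on $P$, and the following hold.

(a) Everywhere, $\|\nabla f\|\le1$, $\|\nabla^2f\|\le1$ and $f\le1$. On $\Theta$, $|f|\le1$.

(b) If $\theta\in\Theta$ and $\nabla F_P(\theta)\ne0$, then $\theta+\nabla F_P(\theta)/\|\nabla F_P(\theta)\|\in\Theta$.

(c) If $P$ satisfies (1) and $\alpha(\theta)$ satisfies (2), then $\|\nabla F_P(\theta)\|\ge cB^{-1/2}\log^{-7}B$.

The proof is in Appendix C. One coordinate of $\theta$ acts as a clock, along which the objective has a small positive slope. As the clock advances, each query is switched on as a linear reward. Its answer is then copied into a representation from which it can be read with tiny derivatives. Later queries can therefore depend sharply on that answer while $f$ stays smooth.

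After the last query, the objective is flattened to a constant and reset periodically. Flattening raises the value of every inaccurate transcript, so the slope along the clock can vanish at a stationary point only if the transcript is accurate.

## 6 Theoretical results

### 6.1 Lower bounds

Define

$$
\psi(n,d)=\frac1{\sqrt n}\min\Big\{\Big(\frac dn\Big)^{1/8},\,n^{1/6}\Big\}.
$$

**Theorem 1 (Stochastic optimization).** Let $n\ge C$ and $d\ge Cn\log^6n$. There is a function $f$ on $\mathbb R^d\times\mathcal Z$ with

$$
\|\nabla f\|\le1,\qquad \|\nabla^2f\|\le1,\qquad \sup_\theta f(\theta;z)-f(0;z)\le2
$$

for every $z$, such that the following holds. For every estimator $\hat\theta$ based on $n$ samples, there is a distribution $P$ under which, with probability at least $0.8$,

$$
\|\nabla F_P(\hat\theta)\|\ge\frac{c\,\psi(n,d)}{\log^8n}.
$$

**Theorem 2 (Offline policy optimization).** Let $T\ge2$, $\kappa\ge2$, $n=N/\kappa\ge C$ and $d\ge Cn\log^6n$. There are a two-action policy class satisfying Assumption 1 and weight bridges $w_t$ with the following property. For every estimator $\hat\theta\in\Theta$, there is a POMDP satisfying Assumption 2 in which, with probability at least $0.7$,

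$$
\operatorname{Stat}(\hat\theta)=\|\nabla\mathcal V(\hat\theta)\|\ge\frac{c\,\psi(n,d)}{\log^8n}.
$$

By Theorem 2, the root-$n$ rate fails when $d\ge n^{1+\eta}$ for any fixed $\eta>0$. The relevant sample size is $n=N/\kappa$, so poor coverage lowers the number of parameters at which this happens.

The hard instances present no identification difficulty. Their hidden state is a function of the history, and their value and gradient bridges can be taken to depend on the actions alone. The difficulty comes from searching the policy class with a fixed dataset.

### 6.2 Upper bound

**Theorem 3.** Under Assumptions 1 and 2, with $N\ge2$, $\kappa\ge1$ and $n=N/\kappa$, there is an estimator with

$$
\mathbb E\operatorname{Stat}(\hat\theta)\le\frac{C_T}{\sqrt n}\min\{d\log N,\,n\}^{1/6}.
$$

For $d\ge n^{7/3}$, Theorems 2 and 3 match up to logarithms, and the minimax rate is $(\kappa/N)^{1/3}$. For $d\log N\ll n$, that rate can be improved.

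Now fix $T$ and $\kappa$, and consider guarantees of the form $d^a/\sqrt N$, up to logarithms, that hold for all $d$ and $N$. Theorem 3 attains $a=1/6$. Taking $d\asymp N^{7/3}$ in Theorem 2 shows that $a\ge1/14$ is necessary. All three theorems are proved in Appendix D.

## 7 Discussion and limitations

We have shown that root-$N$ guarantees for offline policy gradient methods must pay polynomially for the number of parameters. Several questions remain open.

Our bounds do not match for $d<n^{7/3}$. In particular, we do not know whether the root-$n$ rate is attainable for all $d\le n$. The hard policy class is artificial, its observation vectors are exponentially long in $k$, and its parameter set is an unbounded cylinder. The upper bound assumes known weight bridges, and its warm start is not computationally efficient. Finally, our results concern stationarity. They do not determine the optimal dependence on the horizon or on ill-posedness, nor the minimax suboptimality under Fisher non-degeneracy.

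# Appendix

## A Definitions and auxiliary lemmas

In any dimension $p$, write $\Phi(x)=\bigotimes_{i\le p}(\cos x_i,\sin x_i)$. Its coordinates are the functions $\Phi_U$ of Section 4. If $\zeta$ is uniform on $\{\pm1\}^p$, then

$$
\langle\Phi(x),\Phi(x')\rangle=\prod_i\cos(x_i-x_i')=\mathbb Ee^{\mathrm i\langle\zeta,x-x'\rangle}.
$$

Differentiating gives $\|D^j\Phi(x)[v_1,\dots,v_j]\|^2=\mathbb E\prod_i\langle\zeta,v_i\rangle^2$. Hence $\|\Phi\|=1$, $D\Phi(x)$ is an isometry, and $\|D^j\Phi\|\le C$ for $j\le4$. Also,

$$
\partial_i\Phi(x)=\Phi(x+\tfrac\pi2\mathbf e_i). \tag{3}
$$

**Lemma 1.** Let $G$ have $D$ rows and independent $N(0,1/D)$ entries. Let $\mathcal T$ be the image of a subset of $[-7,7]^q$, $q\ge2$, under a map that is bounded by $R$ and $R$-Lipschitz. With probability at least $1-2e^{-t^2}$,

$$
\sup_{u\in\mathcal T}\big|\|Gu\|-\|u\|\big|\le CR\,\frac{\sqrt{q\log q}+t}{\sqrt D}.
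$$

*Proof.* The matrix deviation inequality (Liaw et al., 2017) bounds the left side, with this probability, by $C(w(\mathcal T)+tR)/\sqrt D$, where $w$ is the Gaussian width. For $s\le R$, the set $\mathcal T$ has an $s$-net of size at most $(CR\sqrt q/s)^q$. Dudley's inequality then gives $w(\mathcal T)\le CR\sqrt{q\log q}$. ∎

**Lemma 2 (Copy with small derivatives).** There is an absolute $r_0>0$ such that, for each $p\ge2$, there are $p'\le Cp\log p$ and smooth maps $\varphi:\mathbb R^p\to\mathbb R^{p'}$ and $\mathcal N:\mathbb R^p\times\mathbb R^{p'}\to\mathbb R^p$ with the following properties.

(a) $\|\varphi\|\le2$, and the first two derivatives of $\varphi$ are bounded by $C$.

(b) Define $x_0=a$ and $x_i=\mathcal N(2x_{i-1},y_i)$. Suppose that $r\le r_0$ and $\|y_i-\varphi(2x_{i-1})\|\le2r$ for all $i\le\ell$. Then $\|2^{-\ell}x_\ell-a\|\le4r$, and the first two derivatives of $x_\ell$ with respect to $(a,y_1,\dots,y_\ell)$ are bounded by $C$.

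*Proof.* Apply Lemma 1 to the sets $\{D^j\Phi(x)[v_1,\dots,v_j]:x\in\mathbb R^p,\ \|v_i\|=1\}$ for $0\le j\le3$, using the periodicity of $\Phi$. With $p'=\lceil Cp\log p\rceil$ rows, some matrix $G$ makes $\varphi=G\Phi$ satisfy

$$
\|\varphi\|\le2,\qquad \|D^j\varphi\|\le C\ \ (j\le3),\qquad \|D\varphi(x)v\|\ge\tfrac12\|v\|.
$$

The pseudo-inverse $D\varphi(x)^\dagger$ therefore has norm at most $2$ and bounded first two derivatives. Define the Gauss–Newton step

$$
\mathcal N(x,y)=x+D\varphi(x)^\dagger(y-\varphi(x)).
$$

Since $D\varphi^\dagger D\varphi=I$, the identity cancels in the derivative with respect to $x$, and $\|\partial_x\mathcal N\|\le C\|y-\varphi(x)\|$. For small $r_0$, this is at most $1/4$ at the points in (b). All first and second derivatives of $\mathcal N$ are bounded there. The chain rule gives

$$
\|Dx_i\|\le\tfrac12\|Dx_{i-1}\|+2,\qquad 
\|D^2x_i\|\le\tfrac12\|D^2x_{i-1}\|+C(1+\|Dx_{i-1}\|)^2,
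$$

so both sequences are bounded. Finally, $\|x_i-2x_{i-1}\|\le4r$. Multiply this by $2^{-i}$ and sum over $i$. ∎

**Lemma 3 (Products of gates).** Let $K\ge2$, $\beta=\lceil\log_2K\rceil+3$ and $h(t)=(1-t_+^\beta)_+^3$. Let $t_1,\dots,t_K$ be continuous functions. Consider a point where all $t_i\le1$, and where each non-negative $t_i$ is $C^2$ with $\|Dt_i\|\le L$ and $\|D^2t_i\|\le L^2$. At that point, $W=\prod_ih(t_i)$ satisfies

$$
\|DW\|\le C\beta^2L,\qquad \|D^2W\|\le C\beta^4L^2.
$$

*Proof.* On $[0,1]$ we have $|h'|,|h''|\le9\beta^2t^{\beta-2}$. Splitting at $t=1/2$ gives

$$
t^{\beta-2}\le4t^\beta+\frac1K\le4\Big(1-h(t)+\frac1K\Big).
$$

For any numbers $h_i\in[0,1]$, viewed as success probabilities of independent trials,

$$
\sum_i(1-h_i)\prod_{l\ne i}h_l\le1,\qquad 
\sum_{i\ne j}(1-h_i)(1-h_j)\prod_{l\ne i,j}h_l\le2.
$$

Apply the product rule and these inequalities. Each factor $1/K$ absorbs one sum over $K$ indices. ∎

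## B Proof of Proposition 1

**Part I: smoothness.** By (3), every partial derivative of a field is another value of the same field. For a tame record, the partial derivatives of $z_m$ and $\tilde g_l$ are therefore bounded by $2$ and $2\Lambda$. The first two derivatives of $\nu$ are at most $C/\delta^2$. Those of $\vartheta_e$ with respect to the earlier answers are at most $k^C$. The claimed bounds on the queries follow.

**Part II: the correct answers.** Each field has the form $Gu(\vartheta)$, where the columns of $G$ are the underlying Gaussian vectors and $u(\vartheta)$ is a linear image of $\Phi(\vartheta)$. The norms $\|u(\vartheta)\|$ are as follows.

- For $\mu$, the norm is $1$.
- For $z_m$, it is at most $\sqrt2$.
- For $\tilde g_l$, it is at most $\sqrt{1+\Lambda^2}$.
- For $M^{-1}\sum_mz_m-\mu$, its square is

$$
\sum_U\Phi_U(\vartheta)^2\Big(\frac{|U|^2}{M^2}+\frac{M-|U|}{M^2}\Big)\le\frac{1+\sum_l\sin^2\vartheta_l}{M}.
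$$

For every history, $\sum_l\sin^2\vartheta_{e,l}\le C\sum_lc_{e,l}\le CJ$. So for large $C_1$, the last norm is at most $\gamma/10$ at every angle vector that can occur.

Apply Lemma 1 with $t=k$. For large $C_2$, its error is at most $\gamma R/100$. There are at most $CBk^2\le Ck^2e^k$ population fields, so a union bound applies to all of them.

The same lemma shows that, averaged over the draw of $P$, a record fails to be tame with probability at most $Ck^2e^{-k^2}$. By Markov's inequality and a union bound over blocks, the conditional probability of a non-tame record is at most $\gamma/100$ in every block, except with probability $o(1)$ as $B\to\infty$.

Hence there is an event $\mathcal E$, of probability at least $0.9$, on which for all blocks, epochs and histories,

$$
\big|\|\mu(\vartheta_e)\|-1\big|\le\gamma/2,\qquad \|\bar q_{2e-1}-\mu(\vartheta_e)\|\le\gamma/2. \tag{4}
$$

For the second query, fix a history and write

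$$
x=\operatorname{cl}(\alpha_{2e-1}),\qquad s_l=\langle x,g_l(\vartheta_e)\rangle.
$$

A fresh record perturbs $s$ by a vector whose expected norm is at most $3\Lambda\sqrt{M/D}$. For large $C_2$, this is at most $\gamma\delta/2$. This is the step that needs $D\asymp k^4$. Since $\nu$ is $\delta^{-1}$-Lipschitz, on $\mathcal E$ we have

$$
\|\bar q_{2e}-\nu(s)\|\le\gamma. \tag{5}
$$

Equations (4) and (5) give (1).

**Part III: accurate answers identify sampled types.** A block receives more than $k$ records with probability at most $1/200$. Condition on all block labels and types, and on the learner's internal randomness. We do not condition on $\mathcal E$.

Fix an epoch and a block with at most $k$ records. Let $I$ be its set of sampled types, and index its records by $i$. Define

$$
\Xi_{U,l}=\sum_i\xi^i_{U,l},\qquad 
v_{U,l}=g_{U,l}-\frac{\Xi_{U,l}}\Lambda,\qquad 
w_U=\mu_U-\sum_{l\in I\setminus U}v_{U,l}.
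$$

Every $v_{U,l}$ is uncorrelated with every observed key, because

$$
\operatorname{Cov}(v_{U,l},\,g_{U,l}+\Lambda\xi^i_{U,l})=(1-1)I_D/D=0.
$$

For $l\notin I$, it is also uncorrelated with the observed codewords. Likewise, $w_U$ is uncorrelated with the keys and with each observed $\mu_U+g_{U,m}$. All these vectors are jointly Gaussian. Hence the fields $w$ and $(v_l)_{l\notin I}$ are independent of the entire sample.

Now let $x$, $s$ and $\vartheta=\vartheta_e$ be given by the learner's transcript. Both $x$ and $\vartheta$ are functions of the sample. Write $s=u+u'$, where

$$
u_l=\langle x,v_l(\vartheta)\rangle,\qquad u_l'=\langle x,\Xi_l(\vartheta)\rangle/\Lambda.
$$

Independence and $\|x\|\le3$ give

$$
\mathbb E\langle x,w(\vartheta)\rangle^2\le\frac{9(1+2k)}D,\qquad \mathbb E\|u_{I^c}\|^2\le\frac{18M}D.
$$

Next apply Lemma 1 to $\sum_l\lambda_l\Xi_l(\vartheta)$, over all $\vartheta$ and all $\|\lambda\|\le1$. Its norm is uniformly at most $2\sqrt k$, except with probability $2e^{-k^2}$. In that case $\|u'\|\le6\sqrt k/\Lambda=\delta$.

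Call a pair (block, epoch) *typical* if the block has at most $k$ records and

$$
|\langle x,w(\vartheta)\rangle|\le0.1,\qquad \|u_{I^c}\|\le\delta,\qquad \|u'\|\le\delta.
$$

By Markov's inequality, each pair is typical with probability at least $0.99$. A second application shows that, with probability at least $0.9$, at least $90\%$ of all pairs are typical.

Call a pair *accurate* if both of its answers lie within $0.1$ of the correct answers. Suppose that $\mathcal E$ holds and that a pair is typical and accurate. Then $\operatorname{cl}$ leaves both answers unchanged, and (4) gives $\langle x,\mu(\vartheta)\rangle\ge0.8$. Therefore

$$
\sum_{l\in I}u_l=\langle x,\mu(\vartheta)-w(\vartheta)\rangle\ge0.7.
$$

By the Cauchy–Schwarz inequality, $\|u_I\|\ge70\delta$. Thus $\|s_I\|\ge69\delta$, while $\|s_{I^c}\|\le2\delta$.

Let $I_e=\{l\in I:c_{e,l}<1\}$. Since $s_l=0$ whenever $c_{e,l}\ge1$, the restriction of $\nu(s)$ to $I_e$ has norm at least $0.99$. By (5) and accuracy,

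$$
\sum_{l\in I_e}\operatorname{cl}(\alpha_{2e})_l^2\ge\frac12. \tag{6}
$$

**Part IV: counting.** A counter increases by at most $9$ in one epoch. So its total increase, over the epochs that it starts below $1$, is at most $10$. Summing (6) shows that at most $20k$ of the $200k$ epochs in any block are both typical and accurate.

Hence, with probability at least $0.8$, the event $\mathcal E$ holds and at least $80\%$ of all pairs are inaccurate. Each inaccurate pair contributes at least $0.01$ to the sum in (2). There are $JB/2$ pairs, so (2) follows. ∎

## C Proof of Proposition 2

### C.1 Combining the blocks

Put $\epsilon=B^{-1/2}$ and $p=BD$. For $a_1,\dots,a_{j-1}\in\mathbb R^p$, define $Q_j(a_{<j};z)\in\mathbb R^p$ to equal $q_j(\sqrt B\,a_{<j,b};z)$ in block $b=b(z)$, and zero in the other blocks. Then $\|Q_j\|\le2$, and its first two derivatives are at most $B^C$.

Let $\bar Q_j=\mathbb E_PQ_j$, whose block $b$ is $\bar q_{j,b}/B$. Under (1), $\|\bar Q_j\|\le(1+\gamma)\epsilon$. For the transcript $\alpha=\sqrt B\,a$, inequality (2) reads

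$$
\frac1J\sum_j\|a_j-\bar Q_j(a_{<j})/\epsilon\|^2\ge\frac1{250}.
$$

If also $\|a_j\|\le1+\gamma$ for all $j$, expanding the squares gives

$$
\sum_j\langle a_j,\bar Q_j(a_{<j})\rangle\le J\epsilon\Big(1+3\gamma-\frac1{500}\Big). \tag{7}
$$

### C.2 The objective

Fix an absolute $r\le\min\{r_0,\gamma/5\}$ with $8r\|\chi'\|_\infty\le\gamma/2$. Let $L=\lceil C_3\log B\rceil$, with $C_3$ large.

The parameter is $\theta=(\tau,y)$, where $\tau\in\mathbb R$ is the clock. The vector $y$ collects $a_j\in\mathbb R^p$ and $y_{j,\ell}\in\mathbb R^{p'}$, for $j\le J$ and $\ell\le L$. Its dimension is $J(p+Lp')\le CBk^5\log^2B$.

Let $x_{j,\ell}$ be the sequence of Lemma 2 formed from $(a_j,y_{j,1},\dots,y_{j,L})$. Define

$$
\hat a_j=2^{-L}x_{j,L},\qquad \alpha(\theta)=\sqrt B\,\hat a.
$$

Query $j$ occupies three consecutive unit intervals of the clock. The *reward*, *copy* and *transfer* stages are driven, respectively, by

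$$
\sigma_j=\chi(\tau-3j+3),\qquad 
\sigma_{j,\ell}=\chi\big(L(\tau-3j+2)-\ell+1\big),\qquad 
\sigma_j^*=\chi(\tau-3j+1).
$$

These switches move from $0$ to $1$ one at a time. Put

$$
e_{j,\ell}=y_{j,\ell}-\sigma_{j,\ell}\,\varphi(2x_{j,\ell-1}),\qquad \tilde a_j=a_j+\sigma_j^*(\hat a_j-a_j).
$$

With $h$ from Lemma 3 for $K=J(L+1)$, define

$$
W(\tau,y)=\prod_jh\Big(\frac{\|a_j\|-1}r\Big)\prod_{j,\ell}h\Big(\frac{\|e_{j,\ell}\|}r-1\Big),
$$

$$
\Sigma(\tau,y;z)=\sum_j\sigma_j\Big(\langle\tilde a_j,Q_j(\hat a_{<j};z)\rangle-(1-2\gamma)\epsilon\Big).
$$

Fix a smooth $\Psi:\mathbb R\to[0,2]$ with bounded derivatives, $0\le\Psi'\le1$, and $\Psi(s)=1+s$ for $|s|\le1/2$. Set

$$
G(\tau,y;z)=W\,\Psi(\Sigma),\qquad 0\le\tau\le3J.
$$

This function vanishes outside the closed set

$$
\mathcal K=\{\|a_j\|\le1+r\ \text{ and }\ \|e_{j,\ell}\|\le2r\ \text{ for all }j,\ell\}.
$$

On $\mathcal K$, we have $\|y\|<R_0:=3\sqrt K$.

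Let $\tau_*=4J+3$, $c_*=1-\gamma\epsilon\tau_*$ and $\omega(t)=\chi(2t/r)$. Continue $G$ to $[0,\tau_*]$ by four further stages. Each is a linear interpolation, reparameterized in time by $\chi$.

1. In one unit of time, pass from $G(3J,y;z)$ to the constant $c_*$.
2. In one unit, pass to $c_*-\omega(\|y\|-R_0-1)$.
3. In $J$ units, decrease the radius $R$ in $c_*-\omega(\|y\|-R)$ from $R_0+1$ to $r/2$.
4. In one unit, pass to $c_*-1+W(0,y)$.

Finally, put

$$
f_0(\tau,y;z)=G(\tau,y;z)+\gamma\epsilon\tau-\int_0^{\|y\|-R_0}\chi(t)\,dt.
$$

By the choice of $c_*$, the values at $\tau=0$ and $\tau=\tau_*$ agree. So do the first two derivatives, since $\chi$ is flat at both ends. We extend $f_0$ periodically in $\tau$, and take $\Theta=\mathbb R\times\{\|y\|\le R_0+1\}$.

### C.3 Smoothness

Consider a point of $\mathcal K$ with $\tau\le3J$. If $\sigma_{j,\ell}>0$, all earlier copy switches equal $1$, so Lemma 2 applies to $x_{j,\ell-1}$. If $\sigma_{j,\ell}=0$, its derivatives vanish too. Hence the first and second derivatives of $e_{j,\ell}$ are at most $CL$ and $CL^2$. Since $\beta\le CL$, Lemma 3 bounds the first two derivatives of $W$ by $CL^6$.

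The vector $\hat a_j$ enters $\Sigma$ only after its copy stage has ended. Lemma 2 then gives

$$
\|\hat a_j-a_j\|\le4r,\qquad \|D\hat a_j\|+\|D^2\hat a_j\|\le C2^{-L}. \tag{8}
$$

The finished queries therefore contribute at most $B^C2^{-L}\le1$ to the first two derivatives of $\Sigma$. The current query contributes at most $C$, and later queries contribute nothing.

In stage 3, the first two time derivatives of the radius are at most $CR_0/J\le CL$. Thus the first two derivatives of $f_0$ are at most $CL^6$ everywhere. Also $f_0\le C$ everywhere, and $|f_0|\le C$ on $\Theta$. Taking $f=f_0/(CL^6)$ proves (a).

If $\|y\|\le R_0$, every unit step stays in $\Theta$. If $\|y\|>R_0$, then $f_0$ depends on $y$ only through $\|y\|$ and is non-increasing in it. The $y$-gradient then points towards the origin. This proves (b).

### C.4 The slope along the clock

Assume (1), and write $\bar G=\mathbb E_PG$ and $F_0=\mathbb E_Pf_0$. We first control the effect of $\Psi$.

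On $\mathcal K$, we have $\|\tilde a_j\|\le1+5r\le1+\gamma$. Every record in block $b$ satisfies

$$
|\Sigma|\le\Sigma_b:=J\epsilon+2\sum_j\|\tilde a_{j,b}\|.
$$

Minkowski's inequality gives

$$
\frac1B\sum_b\Sigma_b^2\le(4J\epsilon)^2. \tag{9}
$$

So the fraction of blocks with $\Sigma_b>1/2$ is at most $64(J\epsilon)^2\le\gamma$. In all other blocks, $\Psi'(\Sigma)=1$ for every record. Since different blocks are orthogonal, the vector $v=\mathbb E_P[\Psi'(\Sigma)Q_j(\hat a_{<j};z)]$ satisfies

$$
(1-2\gamma)\epsilon\le\|v\|\le2\epsilon. \tag{10}
$$

We claim that, for $0\le\tau\le3J$,

$$
\partial_\tau\bar G\ge-\frac{\gamma\epsilon}2-CL\|\nabla_y\bar G\|. \tag{11}
$$

This is trivial outside $\mathcal K$. On $\mathcal K$, we check the three stages of query $j$.

**Reward stage.** Let $\Gamma=\|v\|-\langle a_j,v\rangle$, so that $\Gamma\le5\epsilon$. By (10),

$$
\partial_\tau\bar G=W\dot\sigma_j\big(\langle a_j,v\rangle-(1-2\gamma)\epsilon\,\mathbb E_P\Psi'(\Sigma)\big)\ge-W\dot\sigma_j\Gamma.
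$$

If $\Gamma\le0$, we are done. Otherwise, consider the direction $u=v/\|v\|-a_j$, which has norm at most $3$.

At this stage, only the gate of $a_j$ depends on $a_j$. That gate is constant on the unit ball, and outside the ball $u$ points inwards. So its derivative along $u$ is non-negative. Since $\Psi\ge0$,

$$
3\|\nabla_y\bar G\|\ge\langle u,\nabla_{a_j}\bar G\rangle\ge W\sigma_j\Gamma.
$$

Because $\chi$ is non-negative, $\chi'^2\le2\|\chi''\|_\infty\chi$, and hence $\dot\sigma_j\le\gamma/10+C\sigma_j$. Combining these inequalities gives (11).

**Copy stage.** While $\sigma_{j,\ell}$ moves, $\bar G$ depends on $(\tau,y_{j,\ell})$ only through $e_{j,\ell}$. Thus

$$
\partial_\tau\bar G=-\dot\sigma_{j,\ell}\,\langle\varphi(2x_{j,\ell-1}),\nabla_{y_{j,\ell}}\bar G\rangle\ge-CL\|\nabla_y\bar G\|.
$$

**Transfer stage.** By (8), (10) and the choice of $r$,

$$
\partial_\tau\bar G=W\dot\sigma_j^*\langle\hat a_j-a_j,v\rangle\ge-8r\|\chi'\|_\infty\epsilon\ge-\frac{\gamma\epsilon}2.
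$$

This proves (11). The integral in $f_0$ vanishes near $\mathcal K$, and $\bar G$ vanishes off $\mathcal K$. Therefore, for $0\le\tau\le3J$,

$$
\partial_\tau F_0\ge\frac{\gamma\epsilon}2-CL\|\nabla_yF_0\|. \tag{12}
$$

**Stages 2 to 4.** Inequality (12) also holds in these stages.

- In stage 2, $G$ decreases at a bounded rate, and only where $\|y\|\ge R_0+1$. There $\|\nabla_yF_0\|\ge1$.
- In stage 3, $\partial_\tau G\ge-CL\,\omega'$, whereas $\|\nabla_yF_0\|\ge\omega'$.
- In stage 4, $G$ increases pointwise. Indeed, $1-\omega(\|y\|-r/2)$ vanishes for $\|y\|\ge r$, and $W(0,y)=1$ for $\|y\|\le r$.

**Stage 1.** Here (12) holds whenever $\bar G(3J,y)\le c_*$. We show that this is the case if $\alpha(\theta)$ satisfies (2).

It is immediate if $W(3J,y)=0$, since $c_*>0$. Otherwise $\|\hat a_j\|\le1+\gamma$ for every $j$, so (7) applies to $\hat a$. Use $\Psi(s)\le1+s+2s^2$, inequality (9) and $J\epsilon\le\gamma/100$ to obtain

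$$
\bar G(3J,y)\le1+J\epsilon\Big(5\gamma-\frac1{500}\Big)+32(J\epsilon)^2\le1-5\gamma J\epsilon\le c_*.
$$

So (12) holds at every $\theta$ whose transcript satisfies (2). It implies $\|\nabla F_0(\theta)\|\ge c\epsilon/L$. Dividing by $CL^6$ proves (c). ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 1

For a small absolute $c_1$, take

$$
k=\Big\lfloor c_1\min\Big\{\Big(\frac d{n\log^2n}\Big)^{1/4},\,n^{1/3}\Big\}\Big\rfloor,\qquad B=\Big\lceil\frac{200n}k\Big\rceil.
$$

The assumptions on $n$ and $d$ give $B\ge C$ and $k\ge\log B$. The choice of $c_1$ gives $J/\sqrt B\le\gamma/100$ and $d_0\le Cnk^4\log^2n\le d$.

Take $f$ from Proposition 2, with $d-d_0$ unused and unconstrained coordinates added. For any estimator $\hat\theta$, apply Proposition 1 to the learner that outputs $\alpha(\hat\theta)$. By Proposition 2(c), with probability at least $0.8$,

$$
\|\nabla F_P(\hat\theta)\|\ge\frac{c\sqrt{k/n}}{\log^7n}\ge\frac{c\,\psi(n,d)}{\log^8n}.
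$$

This probability is an average over $P$, so some fixed $P$ attains it. ∎

### D.2 Proof of Theorem 2

Take $f$ and $\Theta$ from the preceding proof, for sample size $\lceil10n\rceil$. Let the actions be $0$ and $1$. The POMDP is defined as follows.

- The variables $O_0$, $S_1$ and $O_1$ are constant, and $S_2=A_1$.
- If $S_2=1$, then $O_2=z\sim P$. Otherwise $O_2$ is a fixed symbol.
- The only non-zero reward is $R_2=S_2A_2$.
- The behavior policy chooses $A_1=1$ with probability $1/\kappa$, and is uniform afterwards.
- The target policy is uniform, except that $\pi_\theta(1\mid O_2=z,H_1)=\frac12+\frac1{16}f(\theta;z)$.

Assumption 1 follows from Proposition 2(a). Let $w_t$ be the product of the inverse propensities. Then

$$
\mathbb E\rho_1^2=\frac\kappa4+\frac1{4(1-1/\kappa)}\le\frac\kappa2,
$$

and $\mathbb E\rho_t^2\le2\,\mathbb E\rho_1^2$ for $t\ge2$. So Assumption 2 holds.

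The value is $\mathcal V=\frac14+\frac1{32}F_P$. By Proposition 2(b), $\operatorname{Stat}=\|\nabla\mathcal V\|$ on $\Theta$.

The dataset contains a binomial number of draws from $P$, with mean $n$. This number exceeds $10n$ with probability at most $0.1$. Outside that event, the dataset can be simulated from $\lceil10n\rceil$ draws. Theorem 1 completes the proof. ∎

### D.3 Proof of Theorem 3

Let $f(\theta)=\sum_t\rho_t(\theta)R_t$. By Assumption 1, $\|\nabla\rho_t\|\le T|\rho_t|$ and $\|\nabla^2\rho_t\|\le(T^2+T)|\rho_t|$. Hence, integrating along segments for the last bound,

$$
\mathbb Ef^2+\mathbb E\|\nabla f\|^2\le C_T\kappa,\qquad 
\mathbb E\|\nabla f(\theta)-\nabla f(\theta')\|^2\le C_T\kappa\|\theta-\theta'\|^2.
$$

The likelihood-ratio formula bounds $\mathcal V$ and its first two derivatives by $C_T$. We may therefore assume that $n$ is large. Put $\Delta=\min\{1,\sqrt{d\log N/n}\}$.

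**Warm start.** We use half of the data to find $\theta_0$ such that, with probability at least $1-1/N$,

$$
\mathcal V(\theta)-\mathcal V(\theta_0)\le C_T\Delta\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta-\theta_0\|\le N. \tag{13}
$$

If $\Delta\ge c$, take $\theta_0=0$. Otherwise, take a $1/N$-net of $\Theta\cap\{\|\theta\|\le N^2\}$, of size at most $(3N^3)^d$. Median-of-means with $Cd\log N$ groups estimates $\mathcal V$ on the whole net within $C_T\Delta$, with the required probability. Truncate the estimates to $[-T,T]$ and extend them by nearest neighbors.

Let $m_i$ be the largest estimate in $\Theta\cap\{\|\theta\|\le iN\}$, for $0\le i\le N$. Some $i<N$ has $m_{i+1}-m_i\le2T/N$. A maximizer $\theta_0$ for this $i$ satisfies (13).

**Ascent.** Let $\eta=C(\Delta/n)^{1/3}\le1$ and $K=\lceil\Delta/\eta^2\rceil$. For $i<K$, set $\theta_{i+1}=\theta_i+\eta u_i$, where $u_i$ maximizes $\langle\hat g_i,u\rangle$ subject to $\theta_i+u\in\Theta$ and $\|u\|\le1$.

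Every $\lceil1/\eta\rceil$ steps, starting at $i=0$, let $\hat g_i$ be the average of $\nabla f(\theta_i)$ over $\lceil\kappa/\eta^2\rceil$ fresh trajectories. At other steps, add to $\hat g_{i-1}$ the average of $\nabla f(\theta_i)-\nabla f(\theta_{i-1})$ over $\lceil\kappa/\eta\rceil$ fresh trajectories. The errors are martingale increments, so

$$
\mathbb E\|\hat g_i-\nabla\mathcal V(\theta_i)\|^2\le C_T\eta^2.
$$

This uses $O(\kappa(\Delta\eta^{-3}+\eta^{-2}))$ trajectories. Since $\Delta\ge n^{-1/2}$, that is at most $N/2$ when the constant in $\eta$ is large. The iterates also stay within distance $N$ of $\theta_0$.

Smoothness gives

$$
\mathcal V(\theta_{i+1})-\mathcal V(\theta_i)\ge\eta\operatorname{Stat}(\theta_i)-2\eta\|\hat g_i-\nabla\mathcal V(\theta_i)\|-C_T\eta^2.
$$

Sum over $i$ and use (13). A uniformly chosen iterate $\hat\theta$ satisfies

$$
\mathbb E\operatorname{Stat}(\hat\theta)\le C_T\Big(\frac\Delta{K\eta}+\eta+\frac1N\Big)\le C_T\Big(\frac\Delta n\Big)^{1/3},
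$$

which is the claimed bound. ∎
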